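\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm T}

\begin{document}

\title{\bf A Short Proof of a Perturbation Bound for\\ Total Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the perturbation bound of Xie, Wei and Xiang for the total least squares (\textsc{Tls}) problem. We complete the square in the original and perturbed problems, multiply the two identities, and apply Ptolemy's inequality to the residuals. No derivative of the solution or of a singular value is needed, and no term is neglected. The same argument replaces the unspecified second order remainder by an explicit factor, valid for every perturbation smaller than half the genericity gap.
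\end{abstract}

\section{Introduction}

For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ with $m\ge n$, the total least squares (\textsc{Tls}) problem asks for the smallest correction of the data that makes $Ax\approx b$ solvable \cite{Golub80,VanHuffel}:
\begin{equation}\label{tls}
\min_{E,\,f,\,x}\ \|[E,\ f]\|_F\qquad\text{subject to}\qquad (A+E)x=b+f .
\end{equation}
The problem is called generic if the smallest singular value $\widetilde\sigma_n$ of $A$ exceeds the singular value $\sigma=\sigma_{n+1}$ of $[A,\ b]$. It then has exactly one solution $x$.

The sensitivity of $x$ was already studied by Golub and Van Loan \cite{Golub80}. First order expansions and condition numbers were obtained by Zhou et al.\ \cite{Zhou}, Baboulin and Gratton \cite{Baboulin}, and Li and Jia \cite{LiJia}. Later, Xie, Wei and Xiang gave a bound that separates the effects of perturbing $A$ and $b$. With $r=b-Ax$ and $K=(A^\T A-\sigma^2I_n)^{-1}$, their main theorem \cite[Theorem 3.1]{Xie14} (see also \cite{Xie17}) states that
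\begin{equation}\label{xwx}
\frac{\|\delta x\|}{\|x\|}\ \lesssim\ \kappa_b\frac{\|\delta b\|}{\|b\|}+\kappa_A\frac{\|\delta A\|}{\|A\|},
\end{equation}
where
\[
\kappa_b=\frac{\|b\|}{\|x\|}\,\|KA^\T\|,\qquad
\kappa_A=\frac{\|A\|\,\|r\|}{\|x\|}\,\|K\|+\|A\|\,\|KA^\T\| .
\]
Here the problem is generic, $x\neq0$, the perturbation is sufficiently small, and $\lesssim$ means that a term $\mathcal O(\|[\delta A,\ \delta b]\|_F^2)$ is omitted.

The proofs of \eqref{xwx} known to us all compute the derivative of $x$ and then estimate it. In \cite{Xie14}, the expansion of a simple singular value is inserted into the normal equations, and the result is simplified with the singular value decomposition of $[A,\ b]$. The most direct route we know starts instead from the formula of Li and Jia \cite{LiJia}, which contains a Householder matrix. Liu, Zhang and Shen \cite[Theorems 1 and 4]{LiuZhangShen} follow this route for the mixed least squares--total least squares problem, obtaining the formula by implicit differentiation. Liu and Jia \cite{LiuJia} recover the bound from a first order analysis of the equality constrained problem.

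In this paper we estimate $\|\delta x\|$ directly. The ingredients are classical: the variational description of $x$ from \cite{Golub80}, the two-dimensional case of Acz\'el's inequality, and Ptolemy's inequality (see \cite{Apostol,Klamkin}) with its standard proof by inversion. Bounding the displacement of a minimizer through the quadratic growth of the objective is also a familiar idea; see \cite{Bonnans}, and \cite{VuLei} for eigenspaces. What appears to be new is to \emph{multiply} the growth identities of the two problems. The singular values then combine into residual norms, and Ptolemy's inequality gives exactly the constants in \eqref{xwx}. We prove each of these ingredients below.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A hat marks a quantity of the perturbed problem. Section 2 collects the basic facts, section 3 contains the proof, section 4 gives an example, and section 5 concludes.

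\section{Preliminaries}

The two singular values in question are
\begin{equation}\label{minima}
\widetilde\sigma_n=\min_{\|y\|=1}\|Ay\|,\qquad \sigma=\min_{\|v\|=1}\|[A,\ b]v\| ,
\end{equation}
so that $\sigma=0$ when $m=n$. We assume the genericity condition
\begin{equation}\label{generic}
\widetilde\sigma_n>\sigma .
\end{equation}

Fix $y\in\mathbb R^n$ and put $z=[y^\T,\ -1]^\T$. The constraint $(A+E)y=b+f$ reads $[E,\ f]z=b-Ay$. It forces $\|[E,\ f]\|_F\ge\|b-Ay\|/\|z\|$, with equality for $[E,\ f]=(b-Ay)z^\T/\|z\|^2$. Thus the \textsc{Tls} solutions are the vectors $y$ that minimize $\|[A,\ b]z\|/\|z\|$. By \eqref{generic}, a vector $v$ attaining $\sigma$ in \eqref{minima} has a nonzero last entry, so it is a multiple of such a $z$. Hence a \textsc{Tls} solution exists, and
\begin{equation}\label{var}
\|b-Ay\|\ \ge\ \sigma\sqrt{1+\|y\|^2}\qquad\text{for all } y\in\mathbb R^n,
\end{equation}
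with equality exactly at the \textsc{Tls} solutions.

The singular values of $K$ and $KA^\T$ are $1/(t^2-\sigma^2)$ and $t/(t^2-\sigma^2)$, where $t$ runs over the singular values of $A$. Both functions decrease for $t>\sigma$. Therefore
\begin{equation}\label{norms}
\frac1{t^2-\sigma^2}\le\|K\|,\qquad \frac t{t^2-\sigma^2}\le\|KA^\T\|\qquad\text{for all } t\ge\widetilde\sigma_n,
\end{equation}
with equality at $t=\widetilde\sigma_n$.

\section{Perturbation results}

We begin by completing the square.

\begin{lemma}\label{square}
Assume \eqref{generic} and let $x$ be a \textsc{Tls} solution. Then for every $y\in\mathbb R^n$,
\[
\|b-Ay\|^2-\sigma^2\left(1+\|y\|^2\right)=\|A(y-x)\|^2-\sigma^2\|y-x\|^2 .
\]
This quantity is positive for $y\ne x$, so the solution is unique.
\end{lemma}

\begin{proof}
By \eqref{var}, the left side is a nonnegative quadratic polynomial in $y$ that vanishes at $x$. Written in the variable $y-x$, it therefore has no constant or linear term. Its quadratic term is the right side, which is positive for $y\neq x$ by \eqref{generic}.
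\end{proof}

The second lemma is Ptolemy's inequality for the four points $0,p,q,w$.

\begin{lemma}\label{ptolemy}
For all $p,q,w\in\mathbb R^m$,
\[
\|p-q\|\,\|w\|\ \le\ \|q\|\,\|w-p\|+\|p\|\,\|w-q\| .
\]
\end{lemma}

\begin{proof}
This is clear if one of the vectors is zero. Otherwise write $u^*=u/\|u\|^2$. Expanding the squares shows that $\|u^*-v^*\|=\|u-v\|/(\|u\|\,\|v\|)$. Now multiply the triangle inequality $\|p^*-q^*\|\le\|w^*-p^*\|+\|w^*-q^*\|$ by $\|p\|\,\|q\|\,\|w\|$.
\end{proof}

We can now prove \eqref{xwx}, with an explicit remainder.

\begin{theorem}\label{main}
Let the problem \eqref{tls} satisfy \eqref{generic}, with solution $x$ and residual $r=b-Ax$. Let $[\widehat A,\ \widehat b]=[A+\delta A,\ b+\delta b]$, put $\epsilon=\|[\delta A,\ \delta b]\|$, and suppose that
\[
\eta=\frac{2\epsilon}{\widetilde\sigma_n-\sigma}<1 .
\]
Then the perturbed problem is generic, and its solution $\widehat x=x+\delta x$ satisfies
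\begin{equation}\label{abs}
(1-\eta)\,\|\delta x\|\ \le\ \|KA^\T\|\,\|\delta b-(\delta A)x\|+\|K\|\,\|r\|\,\|\delta A\| .
\end{equation}
In particular, if $x\ne0$, then
\begin{equation}\label{rel}
\frac{\|\delta x\|}{\|x\|}\ \le\ \frac1{1-\eta}\left(\kappa_b\frac{\|\delta b\|}{\|b\|}+\kappa_A\frac{\|\delta A\|}{\|A\|}\right).
\end{equation}
\end{theorem}

\begin{proof}
By the triangle inequality, each minimum in \eqref{minima} changes by at most $\epsilon$, so the perturbed problem is generic. Write $d=\delta x$, which we may assume to be nonzero, and put
\[
e=\delta b-(\delta A)x,\qquad \alpha=\|Ad\|/\|d\|,\qquad \widehat\alpha=\|\widehat Ad\|/\|d\| .
\]
Apply Lemma \ref{square} to each problem at the solution of the other:
\begin{align*}
(\alpha^2-\sigma^2)\,\|d\|^2&=\|r-Ad\|^2-\sigma^2\left(1+\|\widehat x\|^2\right),\\
(\widehat\alpha^2-\widehat\sigma^2)\,\|d\|^2&=\|r+e\|^2-\widehat\sigma^2\left(1+\|x\|^2\right).
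\end{align*}
By the equality case of \eqref{var}, the two subtracted terms on the right have product $\|r\|^2\|\widehat r\|^2$, where $\widehat r=\widehat b-\widehat A\widehat x=r+e-\widehat Ad$. For $s_i\ge t_i\ge0$ we have $\sqrt{(s_1^2-t_1^2)(s_2^2-t_2^2)}\le s_1s_2-t_1t_2$, because the squares of the two sides differ by $(s_1t_2-s_2t_1)^2$. Using this, and then Lemma \ref{ptolemy} with $(p,q,w)=(r,\,Ad,\,r+e)$, we get
\begin{equation}\label{key}
\begin{split}
\sqrt{(\alpha^2-\sigma^2)(\widehat\alpha^2-\widehat\sigma^2)}\ \|d\|^2
&\le\|r-Ad\|\,\|r+e\|-\|r\|\,\|\widehat r\|\\
&\le\|Ad\|\,\|e\|+\|r\|\left(\|r+e-Ad\|-\|\widehat r\|\right)\\
&\le\|Ad\|\,\|e\|+\|r\|\,\|(\delta A)d\| .
\end{split}
\end{equation}
Since $\alpha\ge\widetilde\sigma_n$, for either sign we have
\[
\widehat\alpha\pm\widehat\sigma\ \ge\ \alpha\pm\sigma-2\epsilon\ \ge\ (1-\eta)(\alpha\pm\sigma)\ >\ 0 .
\]
So the square root in \eqref{key} is at least $(1-\eta)(\alpha^2-\sigma^2)$, and
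\[
(1-\eta)\,\|d\|\ \le\ \frac{\alpha}{\alpha^2-\sigma^2}\,\|e\|+\frac1{\alpha^2-\sigma^2}\,\|r\|\,\|\delta A\| .
\]
Now \eqref{norms} gives \eqref{abs}, and $\|e\|\le\|\delta b\|+\|\delta A\|\,\|x\|$ gives \eqref{rel}.
\end{proof}

Both $\eta$ and the expression in parentheses in \eqref{rel} are $\mathcal O(\epsilon)$, and $\epsilon\le\|[\delta A,\ \delta b]\|_F$. Hence \eqref{rel} implies \eqref{xwx}, with the same constants and under the same hypotheses. The cases $r=0$ and $m=n$ are included. The companion bound \cite[Corollary 3.1]{Xie14} also holds in a finite form.

\begin{corollary}
Under the hypotheses of Theorem \ref{main},
\[
\|\delta x\|\ \le\ \left(\|KA^\T\|\sqrt{1+\|x\|^2}+\|K\|\,\|r\|\right)\frac{\epsilon}{1-\eta}
\ =\ \frac{\epsilon\sqrt{1+\|x\|^2}}{\widetilde\sigma_n-\sigma-2\epsilon}.
\]
\end{corollary}

\begin{proof}
Insert $\|\delta b-(\delta A)x\|\le\epsilon\sqrt{1+\|x\|^2}$ and $\|\delta A\|\le\epsilon$ into \eqref{abs}. The last expression follows from the equality cases of \eqref{var} and \eqref{norms}.
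\end{proof}

\begin{remark}
The route of \cite{LiJia,LiuZhangShen} passes, for $r\neq0$, through the expansion
\[
\delta x=K\left[A^\T He+(\delta A)^\T r\right]+\mathcal O(\epsilon^2),\qquad H=I_m-\frac{2rr^\T}{\|r\|^2}.
\]
Once this is available, \eqref{xwx} follows by taking norms. To reach it, one shows that the solution depends smoothly on the data, differentiates the optimality condition, and uses the normal equations to identify the orthogonal factor $H$. The proof above omits all three steps, and does not even presuppose that $\delta x$ is small. It does not produce the expansion, which \eqref{xwx} does not require. The two approaches are related: the derivative of the inversion $u\mapsto u^*$ at $r$ is $H/\|r\|^2$, so Lemma \ref{ptolemy} does for finite perturbations what the orthogonality of $H$ does for infinitesimal ones.
\end{remark}

\begin{remark}
Inequality \eqref{key} holds for any two generic problems of the same size, however far apart. For instance, if $\delta A=0$, then it gives
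\[
\|\delta x\|\ \le\ \frac{\widetilde\sigma_n\,\|\delta b\|}{\sqrt{(\widetilde\sigma_n^2-\sigma^2)(\widetilde\sigma_n^2-\widehat\sigma^2)}},
\]
because $(\alpha-\sigma^2/\alpha)(\alpha-\widehat\sigma^2/\alpha)$ increases for $\alpha\ge\widetilde\sigma_n$.
\end{remark}

\section{Numerical example}

The following example can be checked by hand. Let
\[
[A,\ b]=\begin{bmatrix}2&2\\-1&1\end{bmatrix},\qquad \delta A=0,\qquad \delta b=tb,
\]
with $t>0$ small. Then $\widetilde\sigma_1=\sqrt5$, $\sigma=\sqrt2$, $x=1$ and $\kappa_b=5/3$. The vector $[\widehat x,\ -1]^\T$ is an eigenvector of $[A,\ \widehat b]^\T[A,\ \widehat b]$. Eliminating the eigenvalue gives
\[
\widehat x-\frac1{\widehat x}=\frac53\left(1+t-\frac1{1+t}\right),
\qquad\text{so that}\qquad
\delta x=\frac53\,t+\frac59\,t^2+\mathcal O(t^3).
\]
The right side of \eqref{xwx} equals $5t/3$. It is attained to first order and exceeded at second order. Thus $\kappa_b$ cannot be lowered here, and the factor $1/(1-\eta)$ in \eqref{rel} cannot be replaced by $1+o(\eta)$. For $t=10^{-2}$, the relative error is $1.672\times10^{-2}$, the first order estimate \eqref{xwx} is $1.667\times10^{-2}$, and the bound \eqref{rel} is $1.763\times10^{-2}$.

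\section{Conclusion}

The \textsc{Tls} perturbation bound of Xie, Wei and Xiang follows from two completed squares and Ptolemy's inequality. The argument needs no first order expansion and treats consistent and inconsistent systems alike. It also shows that the first order bound, multiplied by $1/(1-\eta)$, is a rigorous upper bound whenever the perturbation is smaller than half the genericity gap.

\end{document}
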